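# A Short Convergence Proof and the Exact Parameter Range for a Two-Step Inertial Fixed-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step inertial algorithm of Suantai and Janngam for a countable family of nonexpansive mappings. Their main convergence theorem is false as stated, and we give counterexamples on the line and in the plane. We prove a corrected theorem from a single recursive inequality, without the lemmas of Maingé or Saejung–Yotkaew or any substitute for them. Their theorem on convex bilevel optimization follows at full strength. We also determine exactly which of their parameter sequences make the original statement true.

*2020 Mathematics Subject Classification.* 47H09, 65K10, 90C25.

*Key words and phrases.* Convex bilevel optimization; nonexpansive mapping; viscosity approximation; inertial algorithm; condition (Z).

## 1. Introduction

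Convex bilevel optimization selects, among the minimizers of one convex function, the best point for a second one. The problem is

$$\min_{x\in S_*}\varphi(x),\tag{1.1}$$

where

$$S_*=\operatorname{argmin}\,(f+g).\tag{1.2}$$

Here $\varphi$ is smooth and strongly convex, $f$ is smooth and convex, and $g$ is proper, convex and lower semicontinuous.

Since $S_*$ is the fixed-point set of a forward–backward operator, the problem can be treated by the iteration of Halpern [6] and its viscosity form, due to Moudafi [8]. Sabach and Shtern [9] took this route, and Shehu et al. [12] added an inertial term.

Suantai and Janngam [13] proposed a scheme with two inertial terms, recalled below as Algorithm 1. It has an inertial tolerance $\tau_n$, a viscosity weight $\alpha_n$ and averaging weights $\beta_n,\gamma_n$. Their main result [13, Theorem 3.1] asserts strong convergence to $x^*=P_\Gamma F(x^*)$ for every contraction $F$ and every nonexpansive family that satisfies condition (Z) and has common fixed-point set $\Gamma$, provided that

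- **(C1)** $\tau_n\to0$;
- **(C2)** $\alpha_n\to0$, $\beta_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C3)** $0<a_1\le\gamma_n\le a_2<1$.

**That assertion is false, so it cannot be proved as stated.** It fails even for the parameters used in the experiments of [13] (Example 5.2). We prove the following instead.

1. The assertion holds if $\alpha_n=o(\beta_n)$, or if the mappings are uniformly strongly quasi-nonexpansive. One short proof covers both cases (Theorem 3.1).
2. The bilevel result [13, Theorem 3.2] holds with no additional hypothesis (Theorem 3.2).
3. For given parameters, the original assertion holds if and only if they satisfy a density condition (C4) (Theorem 5.1).

The closest earlier convergence theorems are those of Aoyama and Kimura [1], Aoyama and Kohsaka [2], and Aoyama and Toyoda [3] for strongly nonexpansive and strongly quasi-nonexpansive sequences. The established method examines the indices at which the distance to the limit increases, or almost increases. This is done through Maingé's lemma [7] in [3], through the lemma of Saejung and Yotkaew [10] in [13], and by a direct two-case argument in Sulaver [14, Theorem 4.3]. Barros et al. [4, Lemma 3.1] use a related oscillation lemma in finite dimensions. Our norm estimates are the usual ones, but we remove this stage of the proof.

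Our counterexamples also have precedents. Suzuki [15] showed that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$ do not suffice for Halpern's iteration. Wang [16] gave a counterexample for a modified Halpern iteration whose averaging weight degenerates. Comparing $\alpha_n$ with a second vanishing parameter is not a new idea either. For a different viscosity scheme, [11] gives sharp thresholds of this kind, and a sufficient condition broader than a pointwise ratio bound.

Section 2 collects the tools. Section 3 proves the convergence theorems, and Section 4 applies them to the learning problems of [13]. Section 5 contains the counterexamples and the exact parameter range, and Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k\in(0,1)$. We write $s_n=o(t_n)$ if, for every $\varepsilon>0$, we have $|s_n|\le\varepsilon t_n$ for all large $n$. Expanding the squares gives, for $a,b\in H$ and $t\in[0,1]$,

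$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle,\tag{2.3}$$

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2.\tag{2.4}$$

**Definition 2.1** (see [1]). Let $T_n:H\to H$ be nonexpansive mappings with $\Gamma:=\bigcap_n Fix(T_n)\neq\emptyset$. They satisfy *condition (Z)* if $\Gamma$ contains all weak cluster points of each bounded sequence $\{u_n\}$ with $u_n-T_nu_n\to0$.

**Remark 2.1.** Condition (Z) also applies along a subsequence of indices: at the other indices, let $u_n$ be a fixed element of $\Gamma$. This device is standard; see [3, Lemma 2.11].

The set $\Gamma$ is closed and convex. If $F$ is a contraction and $P_\Gamma$ is the metric projection, then $P_\Gamma F$ has a unique fixed point $x^*\in\Gamma$, and

$$\langle F(x^*)-x^*,z-x^*\rangle\le0\quad\text{for all }z\in\Gamma.\tag{2.5}$$

The only fact about real sequences that we need is an elementary form of Xu's lemma [17].

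**Lemma 2.1.** *Let $h_n\in[0,1]$ with $\sum_n h_n=\infty$, and let $\varepsilon\ge0$. If real numbers $d_n$ satisfy $d_{n+1}\le(1-h_n)d_n+\varepsilon h_n$ for all $n\ge N$, then $\limsup_n d_n\le\varepsilon$.*

*Proof.* By induction, $d_{n+1}-\varepsilon\le(d_N-\varepsilon)\prod_{j=N}^n(1-h_j)$, and the product tends to $0$. □

For the bilevel problem only, we use the following facts from [5]. If $g$ is proper, convex and lower semicontinuous, then it is weakly lower semicontinuous, $\partial g$ is monotone, and for $c>0$ we have $q=prox_{cg}(x)$ exactly when $(x-q)/c\in\partial g(q)$. If $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then $\partial(f+g)=\nabla f+\partial g$, and the Baillon–Haddad inequality holds:

$$\|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.\tag{2.6}$$

## 3. Main Results

We begin by recalling the algorithm.

> **Algorithm 1** (TIMSA, [13])
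>
> **Initialization.** Choose $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\tau_n\ge0$, bounded positive sequences $\{\mu_n\},\{\rho_n\}$, and $x_{-1},x_0,x_1\in H$. For $n\ge1$:
>
> **Step 1.** Reading a quotient with zero denominator as $+\infty$, put
> $$\theta_n=\min\Big\{\mu_n,\frac{\alpha_n\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \delta_n=-\min\Big\{\rho_n,\frac{\alpha_n\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\},$$
> $$y_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}).$$
>
> **Step 2.** Put
> $$\begin{aligned}w_n&=(1-\alpha_n)y_n+\alpha_nF(y_n),\\ z_n&=(1-\beta_n)w_n+\beta_nT_nw_n,\\ x_{n+1}&=(1-\gamma_n)T_nw_n+\gamma_nT_nz_n.\end{aligned}$$

Step 1 enters our proofs only through the bound

$$\|y_n-x_n\|\le2\alpha_n\tau_n.\tag{3.7}$$

To treat general mappings and forward–backward operators together, fix $\kappa\ge0$ such that

$$\|T_nx-z\|^2\le\|x-z\|^2-\kappa\|x-T_nx\|^2\qquad(x\in H,\ z\in\Gamma,\ n\ge1).\tag{3.8}$$

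The value $\kappa=0$ is admissible for every nonexpansive family.

**Theorem 3.1.** *Let $\{T_n\}$ be nonexpansive self-mappings of $H$ satisfying condition (Z), let $F:H\to H$ be a $k$-contraction, and put*

$$\lambda_n=\kappa(1-\gamma_n)+\gamma_n\beta_n(1-\beta_n).$$

*If $\tau_n\to0$, $\sum_n\alpha_n=\infty$ and $\alpha_n=o(\lambda_n)$, then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $x^*=P_\Gamma F(x^*)$.*

*In particular, this holds under* (C1)–(C3) *if $\kappa>0$ or $\alpha_n=o(\beta_n)$.*

*Proof.* The algorithm is unaffected by a change of origin, so assume that $x^*=0$. Then $T_n0=0$. Put

$$h_n=(1-k)\alpha_n,\qquad v=\frac{F(0)}{1-k},\qquad \xi_n=\frac{2\tau_n}{1-k},\qquad r_n=\|w_n-T_nw_n\|.$$

Since $w_n-h_nv=(1-\alpha_n)y_n+\alpha_n(F(y_n)-F(0))$, the bound (3.7) gives

$$\|w_n-h_nv\|\le(1-h_n)\|y_n\|\le(1-h_n)\|x_n\|+h_n\xi_n.\tag{3.9}$$

By (2.4), $\|z_n\|^2\le\|w_n\|^2-\beta_n(1-\beta_n)r_n^2$. Together with (3.8), this gives

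$$\|x_{n+1}\|^2\le(1-\gamma_n)\|T_nw_n\|^2+\gamma_n\|z_n\|^2\le\|w_n\|^2-\lambda_nr_n^2.\tag{3.10}$$

Hence $\|x_{n+1}\|\le\|w_n\|\le(1-h_n)\|x_n\|+h_n(\xi_n+\|v\|)$, so $\{x_n\}$ and $\{w_n\}$ are bounded by induction.

By (2.3), $\|w_n\|^2\le\|w_n-h_nv\|^2+2h_n\langle v,w_n\rangle$. Insert this into (3.10), and use (3.9) and the convexity of $t\mapsto t^2$:

$$\|x_{n+1}\|^2\le(1-h_n)\|x_n\|^2+h_nb_n-\lambda_nr_n^2,\qquad b_n:=\xi_n^2+2\langle v,w_n\rangle.\tag{3.11}$$

Let $M>0$ be an upper bound for $\{b_n\}$, and fix $\varepsilon>0$. There is $\eta>0$ such that, for all large $n$,

$$b_n>\varepsilon\quad\Longrightarrow\quad r_n\ge\eta.\tag{3.12}$$

Indeed, otherwise there is a subsequence along which $b_n>\varepsilon$, $r_n\to0$, and $w_n$ converges weakly to some $z$. Then $z\in\Gamma$ by Remark 2.1, and (2.5) gives the contradiction $\varepsilon\le2\langle v,z\rangle\le0$.

Since $\alpha_n=o(\lambda_n)$, we have $Mh_n\le\lambda_n\eta^2$ for large $n$. So (3.12) gives $h_nb_n-\lambda_nr_n^2\le\varepsilon h_n$ for all large $n$. By (3.11) and Lemma 2.1, $\limsup_n\|x_n\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to0$. □

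We next consider problem (1.1)–(1.2) under the following assumptions.

- **(A1)** $f:H\to\mathbb R$ is convex with an $L_f$-Lipschitz gradient, $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $S_*\neq\emptyset$. The step sizes satisfy $0<\inf_nc_n\le\sup_nc_n<2/L_f$.
- **(A2)** $\varphi:H\to\mathbb R$ is $\sigma$-strongly convex with an $L_\varphi$-Lipschitz gradient, and $0<s<2/L_\varphi$.

These include the setting of [13]. There $H$ is finite-dimensional, $\{c_n\}$ converges within $(0,2/L_f)$, $s<2/(L_\varphi+\sigma)$, and $S_*\neq\emptyset$ is implicit.

> **Algorithm 2** (TIBiG-MSA, [13])
>
> Run Algorithm 1 with $T_n=prox_{c_ng}(I-c_n\nabla f)$ and $F=I-s\nabla\varphi$.

This is how [13] introduces and analyzes the method. The last line of its displayed Algorithm 2 has a coefficient $\beta_n$ in place of $\gamma_n$, which we treat as a misprint.

The next proposition is standard (see [5, 9]). We prove it so that nothing rests on the lemmas of [13].

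**Proposition 3.1.** *Under* (A1)–(A2), *$F$ is a contraction, and each $T_n$ is nonexpansive with $Fix(T_n)=S_*$. Moreover, $\{T_n\}$ satisfies condition (Z), and (3.8) holds with $\kappa=1-\frac12L_f\sup_nc_n>0$.*

*Proof.* By (2.6) for $\varphi$ and strong convexity,

$$\|F(x)-F(x')\|^2\le\big(1-s\sigma(2-sL_\varphi)\big)\|x-x'\|^2,$$

so $F$ is a contraction. Next, $q=T_nx$ is equivalent to

$$(x-q)/c_n-\nabla f(x)\in\partial g(q).\tag{3.13}$$

Taking $q=x$ shows that $Fix(T_n)=S_*$.

Let $q=T_nx$, $q'=T_nx'$, $R=(x-q)-(x'-q')$ and $G=\nabla f(x)-\nabla f(x')$. Since $q-q'=x-x'-R$, the monotonicity of $\partial g$ and (2.6) give

$$\frac1{c_n}\langle R,q-q'\rangle\ge\langle G,q-q'\rangle\ge\frac{\|G\|^2}{L_f}-\|G\|\|R\|\ge-\frac{L_f}4\|R\|^2.$$

Thus $\|x-x'\|^2=\|q-q'+R\|^2\ge\|q-q'\|^2+\kappa\|R\|^2$. This proves nonexpansiveness and (3.8).

Finally, let $\{u_n\}$ be bounded, put $q_n=T_nu_n$, and suppose that $u_n-q_n\to0$. By (3.13),

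$$\zeta_n:=(u_n-q_n)/c_n+\nabla f(q_n)-\nabla f(u_n)\in\partial(f+g)(q_n),$$

and $\zeta_n\to0$. For $z\in S_*$ we get

$$(f+g)(q_n)\le(f+g)(z)+\langle\zeta_n,q_n-z\rangle\to\min(f+g).$$

By weak lower semicontinuity, all weak cluster points of $\{q_n\}$, and hence of $\{u_n\}$, lie in $S_*$. □

**Theorem 3.2.** *Under* (A1)–(A2) *and* (C1)–(C3), *the sequence $\{x_n\}$ of Algorithm 2 converges strongly to the unique solution $x^*$ of (1.1), and $x^*=P_{S_*}(I-s\nabla\varphi)(x^*)$.*

*Proof.* By Proposition 3.1, Theorem 3.1 applies with $\kappa>0$ and $\Gamma=S_*$. Inequality (2.5) says that $\langle\nabla\varphi(x^*),z-x^*\rangle\ge0$ for $z\in S_*$. Hence $\varphi(z)\ge\varphi(x^*)+\frac\sigma2\|z-x^*\|^2$ on $S_*$. □

**Remark 3.1.** The proofs in [3, 13, 14] work with two separate inequalities: a recursion without the residual, and a bound on the residual in terms of the decrease of the error. The second is useful only where the error almost fails to decrease, so those indices must be selected and then compared with all the others. Keeping $-\lambda_nr_n^2$ in (3.11) makes this unnecessary, because the hypothesis of Lemma 2.1 then holds at every large index.

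**Remark 3.2.** Statements (3.9)–(3.12) do not use $\alpha_n=o(\lambda_n)$. So, under (C1)–(C3) alone, $x_n\to x^*$ if and only if $r_n\to0$. Indeed, if $r_n\to0$, then (3.12) gives $b_n\le\varepsilon$ for large $n$, and Lemma 2.1 applies. The converse follows from (3.9) and $r_n\le2\|w_n-x^*\|$.

## 4. Applications

The training problems for extreme learning machines in [13, Section 4.4] have the form

$$f(x)=\|Ax-b\|_2^2,\qquad g(x)=\lambda\|x\|_1,\qquad\varphi(x)=\tfrac12\|x\|_2^2,$$

where $A$ is a linear map between finite-dimensional spaces and $\lambda>0$. Since $f+g$ is continuous and coercive, $S_*\ne\emptyset$. The experiments there use $c_n=1/L_f$ and

$$\alpha_n=\beta_n=\frac1{n+1},\qquad\gamma_n=\frac{0.9n}{n+1},\qquad\tau_n=\frac{10^{14}}{n^2}.\tag{4.14}$$

These satisfy (C1)–(C3). By Theorem 3.2, for every $s\in(0,2)$ the iterates converge to the minimizer of $f+g$ of least norm. The convergence guarantee for those experiments is therefore intact.

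## 5. Counterexamples and Sharpness

We now show that (C1)–(C3) do not suffice for general nonexpansive families. The faulty step in [13] is its estimate (3.21). It needs $T_{n_i}z_{n_i}-x_{n_i}\to0$, whereas the preceding estimates give only $T_{n_i}z_{n_i}-x_{n_i+1}\to0$.

**Example 5.1** (compare [15]). Let $H=\mathbb R$, $T_nx=-x$ and $F\equiv1$. Then $\Gamma=\{0\}$, and condition (Z) holds because $|x-T_nx|=2|x|$. Take $\tau_n=\beta_n=0$ and $\gamma_n=\frac12$. Let $\alpha_n=1/n$ for odd $n$ and $\alpha_n=0$ for even $n$. Conditions (C1)–(C3) hold, but $x_1=1$ gives $w_n=x_n=(-1)^{n+1}$ for all $n\ge1$.

The failure is not caused by the zero parameters. Given unit vectors $p_n$ and a vector $\omega$, consider

$$T_nx=\langle x,p_n\rangle p_{n+1},\qquad F\equiv\omega.\tag{5.15}$$

Each $T_n$ is linear and nonexpansive, and $T_n^2=\langle p_n,p_{n+1}\rangle T_n$. So Algorithm 1 gives

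$$x_{n+1}=(1-\ell_n)\langle w_n,p_n\rangle p_{n+1},\qquad \ell_n:=\gamma_n\beta_n\big(1-\langle p_n,p_{n+1}\rangle\big)\ge0.$$

Put $t_n=\langle x_n,p_n\rangle$. Under (C1)–(C3), the bound (3.7) gives

$$\langle w_n,p_n\rangle=(1-\alpha_n)t_n+\alpha_n\langle\omega,p_n\rangle+o(\alpha_n).$$

If $x_n\to0$, this quantity tends to $0$. Therefore

$$x_n\to0\quad\Longrightarrow\quad t_{n+1}=(1-\alpha_n)t_n+\alpha_n\langle\omega,p_n\rangle+o(\alpha_n+\ell_n).\tag{5.16}$$

**Example 5.2.** Take any parameters satisfying (C1)–(C3) and $\beta_n=O(\alpha_n)$, for instance (4.14). In $H=\mathbb R^2$, use (5.15) with $\omega=(1,1)$ and with $p_n$ alternating between $(1,0)$ and $(0,1)$. Since $T_n^2=0$,

$$\|x\|=\|(I+T_n)(x-T_nx)\|\le2\|x-T_nx\|.$$

So $\Gamma=\{0\}$ and condition (Z) holds. If $x_n\to0$, then $t_n\to0$, and (5.16) gives $t_{n+1}-t_n=\alpha_n+o(\alpha_n)$. This forces $t_n\to\infty$, a contradiction. Thus the conclusion of [13, Theorem 3.1] fails for every choice of starting points.

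The exact requirement is that $\beta_{n-1}+\beta_n$ dominate $\alpha_n$ outside a set of weighted density zero. For $K>0$, let

$$B_K=\{n\ge2:\ \beta_{n-1}+\beta_n<K\alpha_n\},$$

and define the weighted means of its indicator function by

$$m_1=0,\qquad m_{n+1}=(1-\alpha_n)m_n+\alpha_n\mathbf 1_{B_K}(n).\tag{5.17}$$

The condition is:

- **(C4)** for every $K>0$, $m_n\to0$.

For $\alpha_n=1/(n+1)$, it says that each $B_K$ has natural density zero. For $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$, with $0<a\le1$ and $b>0$, it says that $b<a$.

**Theorem 5.1.** *Fix parameters of Algorithm 1 satisfying* (C1)–(C3). *The following are equivalent.*

*(i) Condition* (C4) *holds.*

*(ii) For every real Hilbert space, every nonexpansive family satisfying condition (Z), every contraction $F$ and all starting points, $\{x_n\}$ converges strongly to $x^*=P_\Gamma F(x^*)$.*

*Proof.* (i)⇒(ii). We use the notation of the proof of Theorem 3.1 with $\kappa=0$. That proof remains valid up to and including (3.12). We have $w_n-x_n\to0$ and

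$$\|x_n-w_{n-1}\|\le r_{n-1}+\|z_{n-1}-w_{n-1}\|\le2r_{n-1}.$$

Hence $b_n\le b_{n-1}+4\|v\|r_{n-1}+o(1)$.

Fix $\varepsilon>0$. Take $\eta$ from (3.12) for $\varepsilon/2$, and decrease it so that $4\|v\|\eta\le\varepsilon/4$. For large $n$, if $r_{n-1}<\eta$, then $b_{n-1}\le\varepsilon/2$ and so $b_n\le\varepsilon$. Thus, for large $n$,

$$b_n>\varepsilon\quad\Longrightarrow\quad r_{n-1}\ge\eta\ \text{ and }\ r_n\ge\eta.\tag{5.18}$$

Put $D_n=\|x_n\|^2+\frac12\lambda_{n-1}r_{n-1}^2$. Eventually $h_n\le\frac12$ and $\lambda_n\ge a_1\beta_n/2$, so (3.11) gives, for large $n$,

$$D_{n+1}\le(1-h_n)D_n+h_nb_n-\frac{a_1}8\big(\beta_{n-1}r_{n-1}^2+\beta_nr_n^2\big).$$

Choose $K=8M/(a_1\eta^2)$. If $b_n>\varepsilon$ and $n\notin B_K$, then by (5.18) the subtracted term is at least $M\alpha_n$. Since $h_nb_n\le M\alpha_n$ always, for all large $n$ we obtain

$$D_{n+1}\le(1-h_n)D_n+\varepsilon h_n+M\alpha_n\mathbf 1_{B_K}(n).$$

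Subtracting $M$ times (5.17) yields

$$D_{n+1}-Mm_{n+1}\le(1-h_n)(D_n-Mm_n)+\varepsilon h_n+kM\alpha_nm_n.$$

By (C4), $m_n\to0$, so the last term is eventually at most $\varepsilon h_n$. Lemma 2.1 gives $\limsup_nD_n\le2\varepsilon$. Hence $x_n\to0=x^*$.

(ii)⇒(i). Fix $K>0$ and write $B=B_K$. If $B$ is finite, then $m_n\to0$ by Lemma 2.1. So let $B$ be infinite, and put $j(n)=\min\{j\in B:j\ge n\}$. In a Hilbert space with orthonormal basis $e_0,e_1,\dots$, use (5.15) with

$$\omega=\sqrt2\,e_0,\qquad p_n=\begin{cases}(e_0+e_{2n})/\sqrt2,&n\in B,\\ e_{2j(n)+1},&n\notin B.\end{cases}$$

Then $\langle\omega,p_n\rangle=\mathbf 1_B(n)$. Let $E=\{n:n\in B\text{ or }n+1\in B\}$.

- If $n\in E$, then $\langle p_n,p_{n+1}\rangle\in\{0,\frac12\}$. Hence $\frac12\|x\|\le\|x-T_n^2x\|\le2\|x-T_nx\|$ for all $x$. Also $\ell_n\le\beta_n\le K(\alpha_n+\alpha_{n+1})$.
- If $n\notin E$, then $p_{n+1}=p_n=e_{2j(n)+1}$ and $\ell_n=0$.

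The first case shows that $\Gamma=\{0\}$. To verify condition (Z), let $\{u_n\}$ be bounded with $u_n-T_nu_n\to0$. Along $E$, we have $u_n\to0$. Outside $E$, $T_nu_n$ is a bounded multiple of $e_{2j(n)+1}$, and $j(n)\ge n$. So $\{u_n\}$ converges weakly to $0$, as required.

By (ii), $x_n\to0$. Given $\varepsilon>0$, (5.16) and (5.17) show that, for large $n$,

$$m_{n+1}-t_{n+1}\le(1-\alpha_n)(m_n-t_n)+\varepsilon(\alpha_n+\alpha_{n+1}).$$

Thus $d_n=m_n-t_n-\varepsilon\alpha_n$ eventually satisfies $d_{n+1}\le(1-\alpha_n)d_n+2\varepsilon\alpha_n$. Since $t_n\to0$ and $\alpha_n\to0$, Lemma 2.1 gives $\limsup_nm_n\le2\varepsilon$. Hence $m_n\to0$. □

## 6. Conclusions

The general convergence theorem of [13] needs a further hypothesis, and (C4) is the weakest one that can be placed on the parameters. When $\alpha_n=o(\beta_n)$, or when (3.8) holds with $\kappa>0$, strong convergence follows from one recursion, one use of weak compactness and a one-line scalar lemma. The second case contains the bilevel theorem of [13] and its applications to data classification.
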